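\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue}

\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\vol}{\mathbf{vol}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\nnz}{\mathsf{nnz}}
\DeclareMathOperator*{\E}{\mathbf{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{A short analysis of the fixed point algorithm\\ for the John Ellipsoid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cohen, Cousins, Lee and Yang that averaging iterated leverage scores approximates the John Ellipsoid of a centrally symmetric polytope.
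The proof follows one test vector through the iterations using Cauchy--Schwarz and AM--GM, and it needs neither their convexity lemma nor an upper bound on leverage scores.
Together with two elementary $\chi^2$ expectations, the same argument proves the guarantee for their Gaussian sketching algorithm.
\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$ have rank $n$ and rows $a_1^\top,\dots,a_m^\top$, and consider the centrally symmetric polytope
\[
P=\{x\in\R^n:\ |a_i^\top x|\le 1 \text{ for all } i\in[m]\}.
\]
The largest ellipsoid $Q^*$ inside $P$ is its John Ellipsoid, and it satisfies $Q^*\subseteq P\subseteq\sqrt n\cdot Q^*$~\cite{John48}.
Finding $Q^*$ is a standard way to round a polytope, and is dual to the D-optimal design problem of statistics; see~\cite{Todd16}.

Cohen, Cousins, Lee and Yang~\cite{CCLY19} showed that a very simple procedure approximates $Q^*$.
It puts equal weights on the rows of $A$, repeatedly replaces the weights by the leverage scores of the weighted matrix, and returns the average of all the weights it has seen.

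\subsection{Our Contribution}

We give new and shorter proofs of the two guarantees of~\cite{CCLY19}.
The algorithms are unchanged.
As in that paper, arithmetic and linear system solves are exact.

\begin{theorem}[Informal; \cite{CCLY19}]\label{thm:informal}
For $A$ of rank $n$ and $\eta\in(0,1)$, Algorithm~\ref{alg:main} uses $O(mn^2(1+\eta^{-1}\log\frac mn))$ operations and finds an ellipsoid $Q$ with
$\frac1{\sqrt{1+\eta}}\cdot Q\subseteq P\subseteq\sqrt n\cdot Q$.
\end{theorem}

The additive $1$ only records that the number of rounds is a positive integer.

Our proof rests on one inequality.
If $w$ is the average of the first $T$ iterates, then
\begin{equation}\label{eq:intro}
\sum_{i=1}^m (a_i^\top x)^{2T}\ \le\ \frac mn\,\bigl(x^\top A^\top\diag(w)A\,x\bigr)^T
\qquad\text{for all }x\in\R^n .
\end{equation}
Its proof takes a few lines (Lemma~\ref{lem:power}).
Taking $T$-th roots shows at once that the output ellipsoid violates no constraint of $P$ by a factor greater than $(m/n)^{1/(2T)}$.
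In fact \eqref{eq:intro} says more than the guarantee of~\cite{CCLY19}: it bounds $\|Ax\|_{2T}$ with the constant that was obtained there for $\|Ax\|_\infty$.

The argument also tolerates multiplicative noise in the updates, which gives the second guarantee.

\begin{theorem}[Informal; \cite{CCLY19}]\label{thm:informal-jl}
For $A$ of rank $n$ and $\eta,\delta\in(0,1)$, Algorithm~\ref{alg:faster} finds an ellipsoid with the inclusions of Theorem~\ref{thm:informal}, with probability at least $1-\delta$.
It takes $O(\eta^{-1}\log\frac m\delta)$ rounds, and each round solves $O(\eta^{-1})$ systems $A^\top WAx=b$ with $W$ diagonal.
\end{theorem}

\subsection{Related Works}

The iteration is the multiplicative algorithm of Titterington~\cite{Tit76} for D-optimal design; see~\cite{Yu10} for its monotone convergence and~\cite{Todd16} for other methods.
Cohen and Peng~\cite{CP15} analyzed a related iteration for $\ell_p$ Lewis weights with $p<4$.
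Averaging the iterates, and analyzing the average through the convexity of the logarithm of the gradient, appear in Lee's thesis~\cite{Lee16} and in~\cite{CCLY19}.
Later work on the averaged iteration uses or extends this analysis~\cite{JLS22,Zhao22,LSY24,WY24}.
Li, Yu, Jiang, Gao and Han~\cite{LYJGH26} show that the $1/T$ rate of the uniform average is attained on an explicit instance.

Several recent analyses take other routes and prove different statements.
Chu and Li~\cite{CL26} interpret the iteration as mirror descent and bound the objective error of the last iterate, whereas the theorem considered here bounds every constraint.
Padmanabhan~\cite{Pad26} uses the Jensen, Cauchy--Schwarz and H\"older inequalities to prove contraction in KL divergence for $\ell_p$ Lewis weights with $2<p<\infty$.
The contraction factor $1-2/p$ tends to $1$ in the limit $p\to\infty$, which is our setting.
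Mahpud, Omer and Sheffet~\cite{MOS26} use a KL potential for a projected variant with a trimmed containment guarantee.

\subsubsection{Relation with \cite{CCLY19}}

Write $\sigma_i(v)=a_i^\top(A^\top\diag(v)A)^{-1}a_i$.
The proof in~\cite{CCLY19} shows by a Hessian computation that $\log\sigma_i$ is convex.
It then applies Jensen's inequality to the iterates, telescopes, and bounds one further iterate by the fact that leverage scores are at most $1$.
The Hessian computation can be avoided.
For $a_i\neq0$ the function $1/\sigma_i$ is a minimum of linear functions and hence concave, a classical fact in optimal design~\cite[Chapter~3]{Puk06}; see also~\cite{MS17} for a derivative-free proof of related log-convexity statements.
Substituting this fact shortens the proof of the convexity lemma and leaves the other steps in place.

We keep the idea of a telescoping product from~\cite{Lee16,CCLY19}, but apply it to the numbers $(a_i^\top x)^2$ for a fixed vector $x$.
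The only quantity that gets averaged is then $x^\top A^\top\diag(v)Ax$, which is \emph{linear} in $v$, so no convexity lemma is needed.
The product closes by summing over $i$, so no further iterate and no leverage score bound are needed either.
Apart from AM--GM for $T$ numbers, the only inequality used is the Cauchy--Schwarz step that already serves to turn weights into an ellipsoid.

For the sketched algorithm, both the $\chi^2$ description of the noise and the plan of bounding a moment of $\sigma_i$ come from~\cite{CCLY19}; negative moments of $\chi^2$ products are also used in~\cite{WY24}.
We choose the $T$-th moment, for which only the mean of $1/\chi^2$ is required.
This removes the fractional moments and the estimates for ratios of Gamma functions, and the resulting proof applies to all $m\ge n\ge1$.

\section{Problem Formulation}\label{sec:problem}

For $v\in\R^m_{\ge0}$ put
\[
M(v)=\sum_{j=1}^m v_ja_ja_j^\top=A^\top\diag(v)A,
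\qquad
\sigma_i(v)=a_i^\top M(v)^{-1}a_i ,
\]
where the second definition requires $M(v)$ to be positive definite.
Since $A$ has rank $n$, this holds if $v_j>0$ for every $j$ with $a_j\ne0$.
We use two standard facts:
\begin{align}
(a_i^\top x)^2&\le\sigma_i(v)\cdot x^\top M(v)x\qquad\text{for all }x\in\R^n,\label{eq:cs}\\
\sum_{i=1}^m v_i\sigma_i(v)&=\Tr\bigl[M(v)^{-1}M(v)\bigr]=n.\label{eq:trace}
\end{align}
The first is Cauchy--Schwarz for the vectors $M(v)^{-1/2}a_i$ and $M(v)^{1/2}x$.
We also note that $e^{2\epsilon/3}\le 2^\epsilon\le1+\epsilon$ for $\epsilon\in[0,1]$.

The notion of approximation is that of~\cite{CCLY19}.

\begin{definition}\label{def:approx}
A vector $w\in\R^m_{\ge0}$ with $M(w)$ positive definite is a \emph{$(1+\epsilon)$-approximation} if $\sum_iw_i=n$ and $\sigma_i(w)\le1+\epsilon$ for all $i\in[m]$.
\end{definition}

Its geometric meaning is given by the next lemma, which is Lemma~2.3 of~\cite{CCLY19}.
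We include a proof, in which the volume bound comes from the classical AM--GM argument (compare~\cite{Ball92}) and does not use Lagrange duality.

\begin{lemma}[Rounding]\label{lem:rounding}
If $w$ is a $(1+\epsilon)$-approximation and $Q=\{x:x^\top M(w)x\le1\}$, then
\[
\frac1{\sqrt{1+\epsilon}}\cdot Q\subseteq P\subseteq\sqrt n\cdot Q
\qquad\text{and}\qquad
\vol\Bigl(\frac1{\sqrt{1+\epsilon}}\cdot Q\Bigr)\ge e^{-n\epsilon/2}\,\vol(Q^*).
\]
\end{lemma}
\begin{proof}
The first inclusion follows from \eqref{eq:cs}.
The second holds because $x^\top M(w)x=\sum_iw_i(a_i^\top x)^2\le n$ for $x\in P$.

Write $Q^*=\{c+Gy:\|y\|_2\le1\}$ with $G$ positive definite.
Since $Q^*\subseteq P$, we have $\|Ga_i\|_2\le1$ for all $i$, and so $\Tr[GM(w)G]=\sum_iw_i\|Ga_i\|_2^2\le n$.
By AM--GM for the eigenvalues, $\det(GM(w)G)\le1$, that is, $\vol(Q^*)\le\vol(Q)$.
Finally, $(1+\epsilon)^{-n/2}\ge e^{-n\epsilon/2}$.
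\end{proof}

\section{Main Algorithm}\label{sec:main}

\begin{algorithm}[ht]
\KwIn{$A\in\R^{m\times n}$ of rank $n$ and an integer $T\ge1$.}
$w_i^{(1)}=n/m$ for all $i\in[m]$\\
\For{$k=1,\dots,T-1$}{
$w_i^{(k+1)}=w_i^{(k)}\,\sigma_i(w^{(k)})$ for all $i\in[m]$
}
$w=\frac1T\sum_{k=1}^Tw^{(k)}$\\
\Return $w$ and $M(w)$
\caption{The averaged fixed point iteration of \cite{CCLY19}}\label{alg:main}
\end{algorithm}

Algorithm~\ref{alg:main} is well defined because, by induction, $w_i^{(k)}>0$ whenever $a_i\ne0$.
The following statement contains Theorem~3.2 of~\cite{CCLY19}.

\begin{theorem}[Main Result]\label{thm:main}
Let $A$ have rank $n$. For every integer $T\ge1$, the output of Algorithm~\ref{alg:main} satisfies
\[
\sum_{i=1}^mw_i=n
\qquad\text{and}\qquad
\sigma_i(w)\le\Bigl(\frac mn\Bigr)^{1/T}\quad\text{for all }i\in[m].
\]
In particular, if $\epsilon\in(0,1)$ and $T\ge\frac2\epsilon\log\frac mn$, then $w$ is a $(1+\epsilon)$-approximation.
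\end{theorem}

Together with Lemma~\ref{lem:rounding}, the resulting running time gives Theorem~\ref{thm:informal}.

\begin{theorem}[Performance of Algorithm~\ref{alg:main}]
For $A$ of rank $n$ and $\epsilon\in(0,1)$, a $(1+\epsilon)$-approximation can be computed with $O(mn^2(1+\epsilon^{-1}\log\frac mn))$ operations.
\end{theorem}
\begin{proof}
Take the least $T$ allowed by Theorem~\ref{thm:main}.
Forming $M(w^{(k)})$, inverting it and evaluating $m$ quadratic forms costs $O(mn^2)$, since $m\ge n$.
Forming $M(w)$ costs no more.
\end{proof}

It remains to prove Theorem~\ref{thm:main}, and we begin with inequality \eqref{eq:intro}.

\begin{lemma}[Power inequality]\label{lem:power}
For every $x\in\R^n$, the output of Algorithm~\ref{alg:main} satisfies
\[
\frac nm\sum_{i=1}^m(a_i^\top x)^{2T}\le\bigl(x^\top M(w)x\bigr)^T .
\]
\end{lemma}
\begin{proof}
Put $t_i=(a_i^\top x)^2$ and $q_k=x^\top M(w^{(k)})x=\sum_iw_i^{(k)}t_i$.
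Multiplying \eqref{eq:cs} by $w_i^{(k)}$ gives $w_i^{(k)}t_i\le q_k\,w_i^{(k+1)}$.
Apply this for $k=1,\dots,T-1$ in turn:
\[
\frac nm\,t_i^{T}=w_i^{(1)}t_i^{T}\le q_1\,w_i^{(2)}t_i^{T-1}\le\dots\le q_1\cdots q_{T-1}\,w_i^{(T)}t_i .
\]
Now sum over $i$ and use AM--GM:
\[
\frac nm\sum_{i=1}^mt_i^T\le q_1\cdots q_T\le\Bigl(\frac{q_1+\dots+q_T}T\Bigr)^T=\bigl(x^\top M(w)x\bigr)^T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The entries of each iterate sum to $n$, by the initialization and \eqref{eq:trace}, so those of $w$ do too.
For $x=M(w)^{-1}a_i$, both $a_i^\top x$ and $x^\top M(w)x$ equal $\sigma_i(w)$.
The $i$-th term of Lemma~\ref{lem:power} therefore gives $\frac nm\sigma_i(w)^{2T}\le\sigma_i(w)^T$, that is, $\sigma_i(w)\le(m/n)^{1/T}$.
If $T\ge\frac2\epsilon\log\frac mn$, this is at most $e^{\epsilon/2}\le1+\epsilon$.
\end{proof}

The case $n=1$ explains the proof.
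There the iteration is the power method for $\diag(a_1^2,\dots,a_m^2)$, and $\frac1m\sum_it_i^T=q_1\cdots q_T$ is an identity.
In higher dimensions, Cauchy--Schwarz preserves one direction of this identity for every $x$.

The guarantee for the sketched algorithm is proved in Appendix~\ref{sec:sketch}.
With Lemma~\ref{lem:rounding}, it gives Theorem~\ref{thm:informal-jl}.

\begin{theorem}[Performance of Algorithm~\ref{alg:faster}]\label{thm:perf-jl}
For $A$ of rank $n$ and $\epsilon,\delta\in(0,1)$, Algorithm~\ref{alg:faster} computes a $(1+\epsilon)$-approximation with probability at least $1-\delta$ in $O(\epsilon^{-1}\log\frac m\delta)$ rounds.
Each round solves $O(\epsilon^{-1})$ systems $A^\top WAx=b$ with $W$ diagonal, and uses $O(\epsilon^{-1}(m+\nnz(A)))$ further operations.
\end{theorem}

\appendix

\section{Preliminaries}

Let $X$ have the $\chi^2(N)$ distribution with $N\ge3$.
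Integration against its density, which is proportional to $x^{N/2-1}e^{-x/2}$, gives the textbook formulas
\[
\E\Bigl[\frac NX\Bigr]=\frac N{N-2},
\qquad
\E\bigl[e^{X/N}\bigr]=\Bigl(\frac N{N-2}\Bigr)^{N/2}.
\]
Since $\frac N{N-2}\le e^{2/(N-2)}$, it follows that
\begin{equation}\label{eq:chi}
\E\Bigl[\frac NX\Bigr]\le e^{2/(N-2)}
\qquad\text{and}\qquad
\E\bigl[e^{X/N-1}\bigr]\le e^{2/(N-2)}.
\end{equation}

\section{Faster Algorithm for Sparse Matrices}\label{sec:sketch}

Algorithm~\ref{alg:faster} estimates the leverage scores by a random projection, a device due to Spielman and Srivastava~\cite{SS11}.

\begin{algorithm}[ht]
\KwIn{$A\in\R^{m\times n}$ of rank $n$ and integers $T,s\ge1$.}
$w_i^{(1)}=n/m$ for all $i\in[m]$\\
\For{$k=1,\dots,T-1$}{
$B^{(k)}=\diag(w^{(k)})^{1/2}A$\\
Draw a fresh $S^{(k)}\in\R^{s\times m}$ with independent $N(0,1)$ entries\\
$w_i^{(k+1)}=\frac1s\,w_i^{(k)}\,\|S^{(k)}B^{(k)}M(w^{(k)})^{-1}a_i\|_2^2$ for all $i\in[m]$
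}
$w=\frac1T\sum_{k=1}^Tw^{(k)}$\\
$v=nw/\sum_jw_j$\\
\Return $v$ and $M(v)$
\caption{The sketched iteration of \cite{CCLY19}}\label{alg:faster}
\end{algorithm}

\subsection{Approximation Guarantee}

The next theorem contains Theorem~C.2 of~\cite{CCLY19}, where $T=\frac{10}\epsilon\log\frac m\delta$ and $s=\frac{80}\epsilon$.

\begin{theorem}[Main result for sketching]\label{thm:sketch}
Let $A$ have rank $n$, let $\epsilon,\delta\in(0,1)$, and suppose that $T\ge\frac4\epsilon\log\frac m\delta$ and $s\ge\frac{14}\epsilon$.
Then the average $w$ in Algorithm~\ref{alg:faster} satisfies
\[
\Pr\bigl[\sigma_i(w)\le1+\epsilon\text{ for all }i\bigr]\ge1-\delta
\qquad\text{and}\qquad
\Pr\Bigl[\sum_{i=1}^mw_i\le(1+\epsilon)n\Bigr]\ge1-\delta .
\]
Consequently, $v$ is a $(1+\epsilon)^2$-approximation with probability at least $1-2\delta$.
\end{theorem}

We first identify the noise.

\begin{lemma}[Law of the noise]\label{lem:noise}
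Almost surely, every $M(w^{(k)})$ is positive definite. Moreover:
\begin{enumerate}
\item For each fixed $i$ with $a_i\ne0$, we have $w_i^{(k+1)}=\xi_i^{(k)}w_i^{(k)}\sigma_i(w^{(k)})$, where $\xi_i^{(1)},\dots,\xi_i^{(T-1)}$ are independent with law $\chi^2(s)/s$.
\item If $Z_k=\frac1n\sum_iw_i^{(k)}$, then $Z_1=1$, and $Z_2,\dots,Z_T$ are independent with law $\chi^2(ns)/(ns)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $S^{(1)},\dots,S^{(k-1)}$, and assume by induction that $w_i^{(k)}>0$ whenever $a_i\neq0$.
Then $M=M(w^{(k)})$ is positive definite.
The columns of $B^{(k)}M^{-1/2}$ are orthonormal, so the $s\times n$ matrix $H=S^{(k)}B^{(k)}M^{-1/2}$ has independent $N(0,1)$ entries.
The update reads
\[
w_i^{(k+1)}=\frac1s\,w_i^{(k)}\,\|HM^{-1/2}a_i\|_2^2 .
\]
As $\|M^{-1/2}a_i\|_2^2=\sigma_i(w^{(k)})$, the factor $\xi_i^{(k)}$ has law $\chi^2(s)/s$.
It is almost surely positive, which continues the induction.
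Summing the update over $i$ gives
\[
ns\,Z_{k+1}=\Tr\bigl[HM^{-1/2}MM^{-1/2}H^\top\bigr]=\|H\|_F^2\sim\chi^2(ns).
\]
Neither conditional law depends on the earlier sketches, which proves both independence claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
For $N\ge s\ge14/\epsilon$, both bounds in \eqref{eq:chi} are at most $e^{\epsilon/6}$.

A zero row has $\sigma_i(w)=0$, so fix $i$ with $a_i\ne0$.
For any $x$, define $t_i$ and $q_k$ as in Lemma~\ref{lem:power}.
Now \eqref{eq:cs} gives $\xi_i^{(k)}w_i^{(k)}t_i\le q_k\,w_i^{(k+1)}$, and the same chain yields
\[
\frac nm\,t_i^T\prod_{k=1}^{T-1}\xi_i^{(k)}
\le q_1\cdots q_{T-1}\,w_i^{(T)}t_i
\le q_1\cdots q_T
\le\bigl(x^\top M(w)x\bigr)^T .
\]
Almost surely this holds for all $x$ at once, so we may take $x=M(w)^{-1}a_i$. We obtain
\[
\sigma_i(w)^T\le\frac mn\prod_{k=1}^{T-1}\frac1{\xi_i^{(k)}},
\qquad\text{and hence}\qquad
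\E\bigl[\sigma_i(w)^T\bigr]\le m\,e^{\epsilon T/6}
\]
by Lemma~\ref{lem:noise} and \eqref{eq:chi}.
Markov's inequality, a union bound and $1+\epsilon\ge e^{2\epsilon/3}$ give
\[
\Pr\bigl[\sigma_i(w)>1+\epsilon\text{ for some }i\bigr]\le m^2e^{\epsilon T/6-2\epsilon T/3}=m^2e^{-\epsilon T/2}\le\delta^2\le\delta .
\]

For the total weight, note that $\sum_iw_i=\frac nT\sum_kZ_k$.
By Markov's inequality, Lemma~\ref{lem:noise} and \eqref{eq:chi},
\[
\Pr\Bigl[\sum_{k=1}^T(Z_k-1)>\epsilon T\Bigr]
\le e^{-\epsilon T}\prod_{k=2}^T\E\bigl[e^{Z_k-1}\bigr]
\le e^{-5\epsilon T/6}\le\delta .
\]

Finally, $\sum_iv_i=n$ and $\sigma_i(v)=\frac1n\bigl(\sum_jw_j\bigr)\sigma_i(w)$.
The latter is at most $(1+\epsilon)^2$ when both events in the theorem occur.
\end{proof}

\subsection{Runtime Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:perf-jl}]
If $m=1$, the initial weight is already exact, so assume $m\ge2$.
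Apply Theorem~\ref{thm:sketch} with $\epsilon/3$ and $\delta/2$, noting that $(1+\epsilon/3)^2\le1+\epsilon$.
Thus
\[
T=\Bigl\lceil\frac{12}\epsilon\log\frac{2m}\delta\Bigr\rceil=O\Bigl(\frac1\epsilon\log\frac m\delta\Bigr)
\qquad\text{and}\qquad
s=\Bigl\lceil\frac{42}\epsilon\Bigr\rceil
\]
suffice.
In round $k$, drawing $S^{(k)}$ and forming $S^{(k)}B^{(k)}$ takes $O(s(m+\nnz(A)))$ operations.
Each of the $s$ rows of $F=S^{(k)}B^{(k)}M(w^{(k)})^{-1}$ is obtained from one linear system with matrix $A^\top\diag(w^{(k)})A$.
All the numbers $\|Fa_i\|_2^2$ then cost another $O(s(m+\nnz(A)))$ operations.
\end{proof}

\end{document}
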